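\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\mm}{\operatorname{mm}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Network inference at any sampling interval]{Sparse gene networks with bounded regulation can be inferred from $O(\log n)$ noisy samples at any fixed sampling interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
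Gene expression time series are short, noisy and slowly sampled, and it is not obvious that they contain the regulatory network at all. We prove that they do in a nonparametric stochastic differential equation model. Each of $n$ genes decays linearly, is driven by its own Brownian noise, and is produced at a rate that depends on a bounded number of genes and is bounded together with three derivatives. All genes are measured, with independent Gaussian errors, at an arbitrary fixed interval. Decay rates and noise levels are unknown within fixed bounds. We show that $\exp(C\eps^{-336})\log n$ samples of one trajectory determine all production rates to accuracy $\eps$ on a fixed box. They therefore reveal every link stronger than $4\eps$, with no false links. For fixed $\eps$ the running time is polynomial in $n$. Feedback, self-regulation, hubs and combinatorial effects are allowed, and no reversibility, stationarity or mixing rate is assumed. Conversely, every estimator of this accuracy needs $\exp(c\eps^{-1/3})\log n$ samples when $\eps$ is small. The proof rests on an inversion formula for the transition operator whose error does not depend on $n$.
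\end{abstract}

\maketitle

\section{Introduction}

An experiment on a circadian clock may read the expression of thousands of genes a few dozen times, with hours between the readings. Within one such interval, a change in one gene has time to reach its targets, their targets, and possibly the gene itself again. The biologist nevertheless wants to know which genes act on which directly. These direct effects form the gene regulatory network (GRN).

Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves \cite{BINGO} describe such an experiment by the equations
\begin{equation}\label{eq:sde}
dx=f(x)\,dt+dw
\end{equation}
and, when the sampling interval $\Delta$ is constant,
\begin{equation}\label{eq:meas}
y_k=x(k\Delta)+v_k,\qquad k=0,\dots,m.
\end{equation}
The state $x\in\R^n$ holds the expression levels. The Brownian motion $w$ and the Gaussian errors $v_k$ have unknown diagonal covariances. Gene $j$ regulates gene $i$ if $f_i$ depends on $x_j$. Their method, BINGO, writes $f_i$ as a linear decay term plus a production rate with a Gaussian process prior, and it samples the unobserved trajectory between the measurements. It performs well on benchmarks with few and widely spaced samples.

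The theory in \cite{BINGO} concerns existence and discretisation of the trajectories. It leaves open whether data of this kind determine the network, and there are several reasons for doubt. Different linear networks can have exactly the same sampled law, which is known as aliasing. The value of a gene at one sample depends in general on all its upstream genes at the previous one, so the sampled system is not sparse. The measurements are not Markov. Finally, $n$ is typically much larger than $m$.

In this article we answer the question for drifts of the form
\begin{equation}\label{eq:drift}
f_i(x)=-a_ix_i+g_i(x),
\end{equation}
where $g_i$ depends on at most $d$ genes and is bounded together with three derivatives, and where the decay rates, noise levels and initial second moments obey fixed bounds (Assumption~\ref{ass}). Our main result is Theorem~\ref{thm:main}. For every $\Delta>0$, it gives an estimator that uses
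\[
m\approx\exp(C\eps^{-336})\log n
\]
samples and, with high probability, recovers all the $g_i$ to accuracy $\eps$ on a given box. The constant $C$ does not depend on $n$ or on the network. If the link strengths are bounded from below, the directed network is thus recovered exactly from $O(\log n)$ samples, in polynomial time. The factor $\log n$ is necessary, and for estimating the $g_i$ so is an exponential of a power of $1/\eps$ (Theorems~\ref{thm:low1} and~\ref{thm:low2}). We have not tried to optimise the power. The constants are far too large for the estimator to be of practical use.

The idea is to look at the rare intervals in which one gene makes a large excursion. Let $P$ be the transition operator over one interval, and let $L_0$ be the generator of \eqref{eq:sde} with $g=0$. We construct a test function $\phi$ that selects paths ending near a point $z$, where $z_i$ is of a large order $\lambda$. We then prove that
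\begin{equation}\label{eq:intro}
\frac{(PL_0-L_0P)\phi(x)}{\lambda\,P\phi(x)}=e^{-a_i\Delta}g_i(x)-g_i(z)+O(\lambda^{-1/8})
\end{equation}
uniformly in $n$. The indirect effects contained in $P$ have disappeared from the right-hand side. The left-hand side depends appreciably on a bounded number of coordinates only, and so it can be estimated from few samples.

Aliasing in linear stochastic systems was studied by Phillips \cite{Phillips} and, for networks, by Yue et al.\ \cite{Yue}. Zeng et al.\ \cite{Zeng} give a critical sampling frequency for deterministic nonlinear systems. Nonparametric inference at a fixed sampling interval has been developed for scalar diffusions \cite{GHR}, gradient drifts \cite{GS} and reversible diffusions in divergence form \cite{Nickl}, in fixed dimension and without measurement noise. Schwank and Drton \cite{SD1,SD2} study when the stationary law determines a drift that respects a given graph.

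The high-dimensional results closest to ours need a fine view of the trajectory. Bento, Ibrahimi and Montanari \cite{BIM} recover sparse linear networks in an observation time of order $\log n$, under an incoherence condition, from a continuous path or from its Euler model. Chen, Shojaie and Witten \cite{CSW} treat additive ordinary differential equations with noisy samples that become dense. Logarithmic observation times are also known for Glauber dynamics \cite{BGS,GMM} and for Hawkes processes \cite{Hawkes}, when the individual updates or events are seen. We know of no earlier guarantee of this order for nonlinear directed networks at an arbitrary fixed sampling interval, even without measurement noise.

Several tools are borrowed. Hansen and Scheinkman \cite{HS} used the commutation of the generator with $P$ to derive moment conditions. Isolating a lower order term by fast motion is familiar from inverse scattering \cite{EW}. We also use a propagation bound of Lieb--Robinson type \cite{LR}, integration by parts in the manner of Bismut \cite{Bismut}, and deconvolution kernels \cite{SC,FT}. Comparing a candidate set of variables with all its enlargements is in the spirit of \cite{BMS}.

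Section~\ref{sec:model} sets up the model and bounds the propagation of perturbations. Section~\ref{sec:inv} proves \eqref{eq:intro}. The inference method and the main theorem are in Section~\ref{sec:method}. Section~\ref{sec:low} gives two examples that limit every method, and Section~\ref{sec:disc} discusses what remains open.

\section{Continuous-time networks with bounded regulation}\label{sec:model}

We consider \eqref{eq:sde}--\eqref{eq:drift}. The Brownian motion $w$ has covariance $\textup{diag}(q_1,\dots,q_n)$ per unit time, and $v_k\sim\mathcal N(0,\textup{diag}(r_1,\dots,r_n))$. The variables $x(0),w,v_0,v_1,\dots$ are independent. Let $\pa(i)$ be the set of coordinates on which $g_i$ depends. There is a \emph{link} $j\to i$ if $j\in\pa(i)$, and $j=i$ is allowed.

\begin{assu}\label{ass}
There are known constants $d\ge1$ and $K\ge1$ such that, for every $i$,
\begin{itemize}
\item[(a)] $a_i,q_i\in[1/K,K]$, $r_i\in[0,K]$ and $\Ex\,x_i(0)^2\le K$;
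\item[(b)] $|\pa(i)|\le d$, $g_i\in C^3$, and $g_i$ and its partial derivatives up to order three are bounded in absolute value by $K$.
\end{itemize}
\end{assu}

The constant $K$ need not be small, and a gene may have any number of targets.

\begin{exm}
Condition (b) holds, for some $K$, for finite sums and products of logistic functions of at most $d$ genes. It also holds for a constant plus any element of the reproducing kernel Hilbert space of a squared exponential covariance in at most $d$ variables. This includes the finite kernel expansions in the pseudo-input scheme of \cite{BINGO}. Sample paths of the full Gaussian process are unbounded on the whole space and are not covered.
\end{exm}

\begin{rmk}\label{rmk:alias}
Boundedness of $g$ cannot be replaced by linear growth. Take $n=2$, $a_1=a_2$ and $q_1=q_2$. The feedback loop $g(x)=\frac{2\pi}{\Delta}(-x_2,x_1)$ then has the same transition law over time $\Delta$ as the empty network $g=0$.
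\end{rmk}

Fix $\Delta>0$ and a box $[-B,B]^n$ with $B\ge1$. The \emph{strength} of a link $j\to i$ is the supremum of $|g_i(x)-g_i(x')|$ over points $x,x'$ of the box that differ only in coordinate $j$.

The letters $C$ and $c$ denote positive constants that depend only on $d,K,\Delta,B$, and the same applies to constants implied by $O(\cdot)$. The parameter $\lambda$ is always assumed to exceed a sufficiently large constant of this kind. For a set $U$ of genes, put $|x|_U=\max_{l\in U}|x_l|$. We write $e_l$ for the coordinate vectors and
\[
\rho_l=e^{-a_l\Delta},\qquad \sigma_l^2=\frac{q_l(1-\rho_l^2)}{2a_l}.
\]
The solution $X^x$ started at $x$ satisfies
\begin{equation}\label{eq:voc}
X^x_l(t)=e^{-a_lt}x_l+\int_0^te^{-a_l(t-s)}g_l(X^x(s))\,ds+\int_0^te^{-a_l(t-s)}dw_l(s).
\end{equation}
Let $J_t$ be the fundamental matrix, from time $t$ to time $\Delta$, of the equation linearised along $X^x$. Thus $J_0=DX^x(\Delta)$ and $J_\Delta=I$, where $D$ is the derivative in $x$.

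\begin{lma}\label{lma:local}
Under Assumption~\ref{ass}, the following hold for every noise path.
\begin{itemize}
\item[(i)] In the operator norms induced by $|\cdot|_\infty$, the derivatives of $x\mapsto X^x(t)$ of orders one to three are bounded by $C$, and $\|J_t-J_{t'}\|\le C|t-t'|$, for $t,t'\in[0,\Delta]$.
\item[(ii)] Every set $S$ of at most $2d+1$ genes is contained in a deterministic set $\bar S$ with $|\bar S|\le\lambda^{1/4}$ such that, for all $x,x'\in\R^n$,
\begin{equation}\label{eq:loc1}
|X^x(\Delta)-X^{x'}(\Delta)|_S\le C|x-x'|_{\bar S}+\lambda^{-7}.
\end{equation}
Moreover, if $|\alpha|_\infty,|\alpha'|_\infty\le1$ and $\alpha$ vanishes on $\bar S$, then
\begin{equation}\label{eq:loc2}
|DX^x(\Delta)[\alpha]|_S+|D^2X^x(\Delta)[\alpha,\alpha']|_S\le\lambda^{-7}.
\end{equation}
\end{itemize}
\end{lma}

\begin{proof}
The noise is additive, so $X^x-w$ solves an ordinary differential equation and is $C^3$ in $x$. Each $f_l$ has at most $d+1$ arguments. Hence the derivatives of $f$ of orders one to three are bounded by $C$ in the stated norms, and (i) follows from Gronwall's inequality.

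For (ii), put $S_0=S$ and $S_{k+1}=S_k\cup\bigcup_{l\in S_k}\pa(l)$. Let $p$ be the largest integer with $(2d+1)(d+1)^p\le\lambda^{1/4}$, and take $\bar S=S_p$. By \eqref{eq:voc}, the functions $E_k(t)=|X^x(t)-X^{x'}(t)|_{S_k}$ satisfy
\[
E_p(t)\le|x-x'|_{\bar S}+2Kt,\qquad E_k(t)\le|x-x'|_{\bar S}+C\int_0^tE_{k+1}(s)\,ds\quad(k<p).
\]
Iteration gives $E_0(\Delta)\le C|x-x'|_{\bar S}+C^{p+1}/p!$.

Next let $E_k(t)=|DX^x(t)[\alpha]|_{S_k}+|D^2X^x(t)[\alpha,\alpha']|_{S_k}$. This vanishes at $t=0$ for $k\le p$. The variational equations and (i) give $E_p\le C$ and $E_k(t)\le C\int_0^tE_{k+1}$ for $k<p$. Thus $E_0(\Delta)\le C^{p+1}/p!$. Since $p\ge c\log\lambda$, we have $C^{p+1}/p!\le\lambda^{-7}$ for large $\lambda$.
\end{proof}

\section{Inversion of the transition operator}\label{sec:inv}

Assumption~\ref{ass} is in force in this section and the next. Define
\[
PF(x)=\Ex F(X^x(\Delta)),\qquad L_0=\sum_{l=1}^n\Big(\frac{q_l}2\partial_l^2-a_lx_l\partial_l\Big).
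\]
The generator of \eqref{eq:sde} is $L=L_0+g\cdot\nabla$.

A \emph{probe} $(i,S,z,\lambda)$ consists of a gene $i$, a set $S\ni i$ of at most $2d+1$ genes, a point $z\in\R^n$ and a large number $\lambda$. With it we associate the functions
\begin{equation}\label{eq:phi}
\phi(\xi)=e^{\lambda(\xi_i-z_i)}\prod_{l\in S}\cosh(\xi_l-z_l)^{-\lambda},\qquad u=P\phi,\qquad T=\frac{PL_0\phi-L_0u}{\lambda u}.
\end{equation}
The probe is \emph{admissible at} $x$ if $\pa(i)\subset S$, $|x|_\infty,|z|_\infty\le K^2\lambda$, and
\begin{equation}\label{eq:adm}
|z_l-\rho_lx_l-\lambda\sigma_i^2\delta_{il}|\le B+1\qquad\text{for all }l\in S.
\end{equation}
The exponential factor in $\phi$ favours paths on which gene $i$ exceeds its usual value by about $\lambda\sigma_i^2$. Condition \eqref{eq:adm} places $z$ near the end of such a path. The remaining factors will hold the regulators of gene $i$ close to $z$ at time $\Delta$.

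With $\psi_l(\xi)=\tanh(\xi_l-z_l)$ we have
\begin{equation}\label{eq:dphi}
\partial_l\phi=\lambda(\delta_{il}-\psi_l)\phi\qquad(l\in S).
\end{equation}
Hence the partial derivatives of $\phi$ of order $k\le3$ are bounded by $C\lambda^k\phi$. The factor of $\phi$ that contains $\xi_i$ equals $(1+\psi_i)^\lambda$, so $\phi\le2^\lambda$. Using $|t|\le\cosh t$ and $(1-\psi_i)(1+\psi_i)=\cosh(\xi_i-z_i)^{-2}$, we also get $|(\xi_l-z_l)\partial_l\phi|\le\lambda2^\lambda$. For an admissible probe, therefore,
\begin{equation}\label{eq:sup}
\|\phi\|_\infty+\|L_0\phi\|_\infty\le e^{C\lambda}.
\end{equation}

We need two lemmas. The first says that $u$ is regular and local relative to its own size.

\begin{lma}\label{lma:u}
For every probe and all $x,x'\in\R^n$,
\begin{gather}
|\partial_l^ku|\le C\lambda^ku\qquad(1\le k\le3,\ 1\le l\le n),\label{eq:u1}\\
\sum_{l\notin\bar S}\big(|\partial_lu|+|\partial_l^2u|\big)\le C\lambda^{-5}u,\label{eq:u2}\\
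|\log u(x)-\log u(x')|\le C\lambda\big(|x-x'|_{\bar S}+\lambda^{-7}\big).\label{eq:u3}
\end{gather}
\end{lma}

\begin{proof}
The chain rule and Lemma~\ref{lma:local}(i) give \eqref{eq:u1}. For $\alpha,\alpha'$ as in \eqref{eq:loc2}, the chain rule gives
\[
|Du[\alpha]|+|D^2u[\alpha,\alpha']|\le C\lambda^{-5}u.
\]
Choosing $\alpha_l=\operatorname{sign}(\partial_lu)$ outside $\bar S$ bounds the first derivatives in \eqref{eq:u2}. For the second derivatives, let the $\alpha_l$, $l\notin\bar S$, be independent uniform signs, put $\alpha_l'=\alpha_l\operatorname{sign}(\partial_l^2u)$, and average. Finally, $\log\phi$ is $C\lambda$-Lipschitz for $|\cdot|_S$, so \eqref{eq:u3} follows from \eqref{eq:loc1}.
\end{proof}

Fix $x$ and abbreviate $X=X^x(\Delta)$. By \eqref{eq:voc}, $X_l=\rho_lx_l+D_l+N_l$, where $|D_l|\le K\Delta$ and $N_l$ is a Wiener integral with variance $\sigma_l^2$. Define two probability measures on the noise paths by
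\[
\frac{d\Pb^\lambda}{d\Pb}=\exp\big(\lambda N_i-\tfrac12\lambda^2\sigma_i^2\big),\qquad \frac{d\Qb}{d\Pb}=\frac{\phi(X)}{u(x)}.
\]
Under $\Pb^\lambda$, the only change is that $w_i$ acquires the deterministic drift $\lambda q_ie^{-a_i(\Delta-t)}$. The second lemma says that the further change from $\Pb^\lambda$ to $\Qb$ moves the noise by order $\sqrt\lambda$ only.

\begin{lma}\label{lma:tilt}
Let the probe be admissible at $x$. Every Wiener integral $G$ of a deterministic integrand on $[0,\Delta]$ satisfies
\begin{equation}\label{eq:tilt}
\Ex_\Qb|G-\Ex^\lambda G|\le C\sqrt{\lambda\operatorname{Var}G}.
\end{equation}
Moreover, $\Ex_\Qb|X|_S\le C\lambda$ and $u(x)\ge e^{-C\lambda^2}$.
\end{lma}

\begin{proof}
Put $H=D_i-\sum_{l\in S}\log\cosh(X_l-z_l)$. Then
\[
\frac{d\Qb}{d\Pb^\lambda}=\frac{e^{\lambda H}}{\Ex^\lambda e^{\lambda H}},\qquad u(x)=\exp\big(\lambda(\rho_ix_i-z_i)+\tfrac12\lambda^2\sigma_i^2\big)\,\Ex^\lambda e^{\lambda H}.
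\]
We have $H\le K\Delta$. By \eqref{eq:adm},
\begin{equation}\label{eq:Xz}
X_l-z_l=N_l-\Ex^\lambda N_l+O(1)\qquad(l\in S).
\end{equation}
Since $\log\cosh t\le|t|$, this gives $\Ex^\lambda H\ge-C$. Jensen's inequality yields $\Ex^\lambda e^{\lambda H}\ge e^{-C\lambda}$. The bound on $u(x)$ follows, and so does $d\Qb/d\Pb^\lambda\le e^{C\lambda}$.

If $G_0$ is standard normal under $\Pb^\lambda$, then
\[
\exp\big(\tfrac14\Ex_\Qb G_0^2\big)\le\Ex_\Qb e^{G_0^2/4}\le\sqrt2\,e^{C\lambda}.
\]
This proves \eqref{eq:tilt}. The bound on $\Ex_\Qb|X|_S$ follows from \eqref{eq:tilt}, \eqref{eq:Xz} and $|z|_\infty\le K^2\lambda$.
\end{proof}

\begin{thm}\label{thm:inv}
Suppose that Assumption~\ref{ass} holds and that the probe $(i,S,z,\lambda)$ is admissible at $x$. Then
\[
\big|T(x)-\big(\rho_ig_i(x)-g_i(z)\big)\big|\le C\lambda^{-1/8}.
\]
\end{thm}

\begin{proof}
The functions $\phi$ and $u$ have bounded continuous derivatives up to order two, and $L\phi$ is bounded. The operator $P$ commutes with the transition operator over any time $t$. Differentiating this relation at $t=0$ by It\^o's formula gives $Lu=PL\phi$. With \eqref{eq:dphi}, this reads
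\begin{equation}\label{eq:comm}
T(x)=\frac{g(x)\cdot\nabla u(x)}{\lambda u(x)}-\Ex_\Qb\Big[g_i(X)-\sum_{l\in S}g_l(X)\psi_l(X)\Big].
\end{equation}

We evaluate the two terms by perturbing the noise at the two ends of the sampling interval. Let $\tau=\lambda^{-1/4}$, let $I\subset[0,\Delta]$ be an interval of length $\tau$, and let $\alpha\in\R^n$. Add the drift $s\alpha\mathbf 1_I/\tau$ to $w$ and differentiate the Cameron--Martin formula at $s=0$. For every bounded $C^1$ function $F$ with bounded gradient, we obtain
\begin{equation}\label{eq:ibp}
\Ex\Big[\nabla F(X)\cdot\frac1\tau\int_IJ_t\alpha\,dt\Big]=\Ex[F(X)G],\qquad G=\sum_l\frac{\alpha_l}{q_l\tau}\int_Idw_l.
\end{equation}
Here
\begin{equation}\label{eq:G}
\Ex^\lambda G=\frac{\lambda\alpha_i}{\tau}\int_Ie^{-a_i(\Delta-t)}dt,\qquad \operatorname{Var}G\le\frac K\tau\sum_l\alpha_l^2.
\end{equation}

\emph{The beginning of the interval.} Take $I=[0,\tau]$ and $F=\phi$. Let $\alpha_l=g_l(x)$ for $l\in\bar S$ and $\alpha_l=0$ otherwise. We have $\alpha\cdot\nabla u(x)=\Ex[\nabla\phi(X)\cdot J_0\alpha]$. By Lemma~\ref{lma:local}(i), this differs from the left-hand side of \eqref{eq:ibp} by $O(\lambda\tau u(x))$. Thus \eqref{eq:tilt} and \eqref{eq:G} give
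\[
\frac{\alpha\cdot\nabla u(x)}{u(x)}=\Ex_\Qb G+O(\lambda\tau)=\lambda\rho_ig_i(x)+O\Big(\lambda\tau+\sqrt{\lambda|\bar S|/\tau}\Big).
\]
The error is $O(\lambda^{3/4})$. The coordinates outside $\bar S$ are controlled by \eqref{eq:u2}. Hence the first term of \eqref{eq:comm} equals $\rho_ig_i(x)+O(\lambda^{-1/4})$.

\emph{The end of the interval.} For $l\in S$, take $I=[\Delta-\tau,\Delta]$, $\alpha=e_l$ and $F=\psi_l\phi$. Then $|\nabla F|_1\le C\lambda\phi$ and
\[
\partial_lF=\big(1-\psi_l^2+\lambda\delta_{il}\psi_l-\lambda\psi_l^2\big)\phi.
\]
On $I$ we have $|J_te_l-e_l|_\infty\le C\tau$. Divide \eqref{eq:ibp} by $u(x)$ and use \eqref{eq:tilt}, \eqref{eq:G} and $|\psi_l|\le1$. With $\psi_l$ evaluated at $X$, this gives
\begin{align*}
\Ex_\Qb\big[1-\psi_l^2+\lambda\delta_{il}\psi_l-\lambda\psi_l^2\big]&=\Ex_\Qb[\psi_lG]+O(\lambda\tau)\\
&=\lambda\delta_{il}\Ex_\Qb\psi_l+O\big(\lambda\tau+\sqrt{\lambda/\tau}\big).
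\end{align*}
The terms containing $\delta_{il}$ cancel. What remains is $\Ex_\Qb\psi_l^2\le C\lambda^{-1/4}$, and therefore $\Ex_\Qb|\psi_l|\le C\lambda^{-1/8}$. The function $g_i$ is bounded, Lipschitz, and depends only on coordinates in $S$. Consequently
\[
|g_i(X)-g_i(z)|\le C\min\{1,|X-z|_S\}\le C\sum_{l\in S}|\psi_l(X)|.
\]
The expectation in \eqref{eq:comm} thus equals $g_i(z)+O(\lambda^{-1/8})$.
\end{proof}

\begin{rmk}
Only the norms induced by $|\cdot|_\infty$ were used, and the noise was perturbed in at most $\lambda^{1/4}$ coordinates. This is why the number of targets of a gene plays no role.
\end{rmk}

\section{Network inference method}\label{sec:method}

Let $M=\lfloor(m-1)/4\rfloor$. The first $M$ samples are discarded. The samples $y_M,\dots,y_{2M+1}$ are used to estimate the decay rates and noise levels. The pairs $(y_k,y_{k+1})$ with
\[
k\in\mathcal K=\{2M+2,2M+4,\dots,4M\}
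\]
are used to estimate $T$. For the standard concentration inequalities used below, see \cite{BLM}.

\subsection{Decay rates and noise levels}

Each measured series is a Gaussian sequence plus a bounded term. The bounded term may mix very slowly, but it has little relative effect on high quantiles. A related use of tails to find an unknown noise variance appears in \cite{Matias}.

\begin{lma}\label{lma:par}
Let $\eta\in(0,1)$. There are estimators $\hat a_l,\hat q_l\in[1/K,K]$ and $\hat r_l\in[0,K]$, computed from $y_M,\dots,y_{2M+1}$, such that with probability at least $1-Cn\exp(-Me^{-C/\eta^2})$, for all $l$,
\begin{equation}\label{eq:event}
\begin{gathered}
|\hat a_l-a_l|+|\hat q_l-q_l|+|\hat r_l-r_l|\le\eta,\\
\frac1M\sum_{k\in\mathcal K}x_l\big((k-1)\Delta\big)^2\le C.
\end{gathered}
\end{equation}
\end{lma}

\begin{proof}
Fix $l$. Let $Z$ be the stationary solution of $dZ=-a_lZ\,dt+dw_l$, with an independent initial value. By Chebyshev's inequality, $|x_l(0)-Z(0)|\le e^{M\Delta/K}$ except with probability $Ce^{-cM}$. In that case \eqref{eq:voc} gives
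\begin{equation}\label{eq:bdd}
|x_l(t)-Z(t)|\le K^2+1\qquad\text{for all }t\ge M\Delta.
\end{equation}
The covariance matrix of any finite part of the sequence $Z(k\Delta)$ has norm at most $C$. A chi-squared tail bound now gives the second line of \eqref{eq:event}, except with probability $e^{-M}$.

The Gaussian sequence $Z(k\Delta)+v_{k,l}$ has autocovariances
\[
\gamma_0=\frac{q_l}{2a_l}+r_l,\qquad\gamma_1=\frac{q_l}{2a_l}\rho_l,\qquad\gamma_2=\frac{q_l}{2a_l}\rho_l^2.
\]
Fix $j\in\{0,1,2\}$. For $M\le k<2M$, let $G_k$ be the sum of the terms of this sequence at times $k$ and $k+j$. Its variance is $V_j=2\gamma_0+2\gamma_j\in[c,C]$.

Let $t\ge1$ and $\pi_t=\Pb(\mathcal N(0,1)>t)$. Let $F_+$ be the ramp function that rises linearly from $0$ to $1$ on $t\sqrt{V_j}+[1,2]$, and let $F_-$ do so on $t\sqrt{V_j}+[-2,-1]$. Then
\[
\Ex F_+(G_k)\le\pi_t-e^{-Ct^2},\qquad\Ex F_-(G_k)\ge\pi_t+e^{-Ct^2}.
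\]
The averages $M^{-1}\sum_kF_\pm(G_k)$ are $CM^{-1/2}$-Lipschitz functions of a standard Gaussian vector. Except with probability $2\exp(-Me^{-Ct^2})$, they lie strictly on the same sides of $\pi_t$ as their means. The $\lceil\pi_tM\rceil$-th largest $G_k$ is then within $2$ of $t\sqrt{V_j}$. By \eqref{eq:bdd}, the same order statistic of the observed numbers $y_{k,l}+y_{k+j,l}$ is within $C$ of $t\sqrt{V_j}$.

We have thus estimated $\gamma_0,\gamma_1,\gamma_2$ to accuracy $C/t$. The relations
\[
\rho_l=\gamma_2/\gamma_1,\qquad q_l/(2a_l)=\gamma_1^2/\gamma_2,\qquad r_l=\gamma_0-\gamma_1^2/\gamma_2
\]
express $(a_l,q_l,r_l)$ by a map that is Lipschitz near the compact set of possible $(\gamma_0,\gamma_1,\gamma_2)$. Take $t=C/\eta$, apply this map, and project onto the permitted ranges. Where the map is undefined, use any permitted value. A union bound over $l$ finishes the proof.
\end{proof}

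We write $\hat\rho_l$, $\hat\sigma_l^2$ and $\hat L_0$ for the quantities computed from these estimates.

\subsection{Incorporation of measurement noise}

Fix a probe, a point $x$ and a set $U$ with $|U|\le2\lambda^{1/4}$. Put
\[
h=\lambda^{-7},\qquad b=\lambda^{-3},
\]
and suppose that Lemma~\ref{lma:par} has been applied with $\eta\le h^3/8$. We deconvolve with the deliberate underestimate $r_l^-=\max\{\hat r_l-\eta,0\}$, so that the smoothing that remains is by a probability measure. On the event \eqref{eq:event} we have $0\le r_l-r_l^-\le h^3/4$.

Let $N=\lceil1/h\rceil$, and let $\kappa$ be the probability density proportional to $(\sin(t/h)/(t/h))^{2N}$. Its mass outside $[-2h,2h]$ is at most $C\sqrt N4^{-N}$. Its characteristic function $\hat\kappa$ is supported in $[-4h^{-2},4h^{-2}]$, and $|\hat\kappa|,|\hat\kappa'|\le1$. Let $\kappa_l$ be the function with Fourier transform $\hat\kappa(\omega)\exp(r_l^-\omega^2/2)$. Bounding the $L^1$ norm by the $H^1$ norm of the Fourier transform gives
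\begin{equation}\label{eq:L1}
\|\kappa_l\|_{L^1}\le\exp(Ch^{-4}).
\end{equation}
For a bounded function $F$, let $F^\sharp$ be its convolution with $\kappa_l$ in each coordinate $l$ on which it depends. For a fresh measurement error $v$,
\begin{equation}\label{eq:dec}
\Ex F^\sharp(\xi+v)=\Ex F(\xi+\zeta)=:\tilde F(\xi).
\end{equation}
Here the $\zeta_l$ are independent with laws $\kappa*\mathcal N(0,r_l-r_l^-)$, and hence
\begin{equation}\label{eq:zeta}
\Pb(|\zeta_l|>3h)\le C\sqrt N4^{-N}+2e^{-2/h}\le e^{-\lambda^7}.
\end{equation}

For $\bar x\in\{x\}\cup\{x\pm be_l:l\in U\}$, let $\chi_{\bar x}(\xi)=\mathbf 1\{|\xi-\bar x|_U\le4h\}$ and
\[
A_{\bar x}(F)=\frac1M\sum_{k\in\mathcal K}\chi_{\bar x}^\sharp(y_k)F^\sharp(y_{k+1}).
\]
We estimate $u(\bar x)$ by $\hat u(\bar x)=A_{\bar x}(\phi)/A_{\bar x}(1)$, and $PL_0\phi(x)$ by $\hat u_0=A_x(\hat L_0\phi)/A_x(1)$. Writing $\hat u_l^\pm=\hat u(x\pm be_l)$, we set
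\begin{equation}\label{eq:That}
\hat T_U=\frac1{\lambda\hat u(x)}\bigg[\hat u_0-\sum_{l\in U}\Big(\hat q_l\,\frac{\hat u_l^+-2\hat u(x)+\hat u_l^-}{2b^2}-\hat a_lx_l\,\frac{\hat u_l^+-\hat u_l^-}{2b}\Big)\bigg].
\end{equation}
If a denominator vanishes, we put $\hat T_U=0$.

\begin{lma}\label{lma:T}
Condition on the trajectory and the measurements up to time $(2M+1)\Delta$. The probe, $x$ and $U$ may depend on these. Outside an event of conditional probability at most $C\lambda\exp(-Me^{-\lambda^{29}})$, the following is true. If \eqref{eq:event} holds, the probe is admissible at $x$, and $U\supset\bar S$, then
\[
|\hat T_U-T(x)|\le C\lambda^{-3/4}.
\]
\end{lma}

\begin{proof}
All the hypotheses except the second line of \eqref{eq:event} are decided by the conditioning, so we may assume them. We apply Azuma's inequality at most $C\lambda$ times, each time with failure probability at most $2\exp(-Me^{-\lambda^{29}})$.

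\emph{Visits near $\bar x$.} Let $E_k$ be the event $|x(k\Delta)-\bar x|_U\le h$. Condition on the past up to time $(k-1)\Delta$, and suppose that $|x((k-1)\Delta)|_U\le\lambda$. If the terms $g_l$, $l\in U$, were removed from the drift during the next interval, the genes in $U$ would move as independent Ornstein--Uhlenbeck processes. The event $E_k$ would then have probability at least $(che^{-C\lambda^2})^{|U|}$. The Girsanov density that removes these terms has second moment at most $e^{C|U|}$. By the Cauchy--Schwarz inequality, the true conditional probability of $E_k$ is at least
\[
(che^{-C\lambda^2})^{2|U|}e^{-C|U|}\ge e^{-\lambda^3}.
\]
By \eqref{eq:event} and Markov's inequality, $|x((k-1)\Delta)|_U\le\lambda$ holds for at least half of the $k\in\mathcal K$. Azuma's inequality shows that $E_k$ occurs for a fraction at least $\frac14e^{-\lambda^3}$ of $\mathcal K$. On $E_k$ we have $\tilde\chi_{\bar x}(x(k\Delta))\ge\frac12$ by \eqref{eq:zeta}. Thus
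\begin{equation}\label{eq:visits}
\frac1M\sum_{k\in\mathcal K}\tilde\chi_{\bar x}(x(k\Delta))\ge\tfrac18e^{-\lambda^3}.
\end{equation}

\emph{Fluctuations.} Let $F$ be one of $1$, $\phi$ and $\hat L_0\phi$. By \eqref{eq:sup}, which also holds for $\hat L_0$, and by \eqref{eq:L1}, the summands of $A_{\bar x}(F)$ are bounded by $\exp(C\lambda^{28+1/4})$. Condition the summand with index $k$ on the trajectory up to time $k\Delta$ and on the errors $v_j$, $j<k$. By \eqref{eq:dec}, its mean is $(\tilde\chi_{\bar x}P\tilde F)(x(k\Delta))$. The indices in $\mathcal K$ are two apart, so the centred summands are martingale differences. Azuma's inequality gives
\begin{equation}\label{eq:az}
\Big|A_{\bar x}(F)-\frac1M\sum_{k\in\mathcal K}(\tilde\chi_{\bar x}P\tilde F)(x(k\Delta))\Big|\le e^{-\lambda^4}.
\end{equation}

\emph{Bias.} If $|x'-\bar x|_U>7h$, then $0\le\tilde\chi_{\bar x}(x')\le e^{-\lambda^7}$. Such states contribute at most $e^{C\lambda-\lambda^7}$ to the average in \eqref{eq:az}. If $|x'-\bar x|_U\le7h$, then \eqref{eq:loc1} and \eqref{eq:zeta} give
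\[
|X^{x'}(\Delta)+\zeta-X^{\bar x}(\Delta)|_S\le Ch
\]
except with probability $Ce^{-\lambda^7}$. Over such a distance $\phi$ changes by a factor $1+O(\lambda h)$. In addition,
\begin{align*}
|\nabla\hat L_0\phi(\xi)|_1&\le C\lambda^2(\lambda+|\xi|_S)\phi(\xi),\\
|(\hat L_0-L_0)\phi(\xi)|&\le C\eta\lambda(\lambda+|\xi|_S)\phi(\xi).
\end{align*}
Lemma~\ref{lma:tilt} and \eqref{eq:u3} give $\Ex_\Qb|X|_S\le C\lambda$ and $u(\bar x)\ge e^{-C\lambda^2}$. For these $x'$ it follows that
\[
P\tilde\phi(x')=(1+O(\lambda h))u(\bar x).
\]
When $\bar x=x$ and $F=\hat L_0\phi$, it follows likewise that
\[
P\tilde F(x')=PL_0\phi(x)+O(\lambda^3h\,u(x)).
\]
The weights $\tilde\chi_{\bar x}$ are nonnegative. By \eqref{eq:visits}, the additive errors above change the ratios $\hat u$ and $\hat u_0$ by at most $\exp(C\lambda+\lambda^3-\lambda^4)$, which is less than $h\,u(\bar x)$. Hence
\[
\hat u(\bar x)=(1+O(\lambda^{-6}))u(\bar x),\qquad\hat u_0=PL_0\phi(x)+O(\lambda^{-4}u(x)).
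\]

\emph{Finite differences.} By \eqref{eq:u3}, $u$ is comparable to $u(x)$ on the segments from $x$ to $x\pm be_l$. Consider one summand in \eqref{eq:That}, and recall that $|x_l|\le K^2\lambda$. Replacing $\hat u$ by $u$ changes it by $O(\lambda^{-6}b^{-2}u(x))$. Replacing differences by derivatives changes it by $O(b\lambda^3u(x))$, by \eqref{eq:u1}. Replacing $\hat a_l,\hat q_l$ by $a_l,q_l$ changes it by $O(\eta\lambda^2u(x))$. Each of these is $O(u(x))$. By \eqref{eq:u2}, the terms of $L_0u(x)$ with $l\notin U$ add up to $O(\lambda^{-4}u(x))$.

The bracket in \eqref{eq:That} therefore equals $\lambda u(x)T(x)+O(\lambda^{1/4}u(x))$. Since $T(x)=O(1)$ by Theorem~\ref{thm:inv}, the claim follows.
\end{proof}

\subsection{The algorithm and the main theorem}

Theorem~\ref{thm:inv} and Lemma~\ref{lma:T} require supersets of the unknown sets $\pa(i)$ and $\bar S$. We do not have to find these sets first. For numbers $Z_V$ indexed by sets of genes, define
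\[
\mm_s[V\mapsto Z_V]=\min_{|V|\le s}\ \max_{|V'|\le s}Z_{V\cup V'}.
\]
Suppose that $|V^*|\le s$, and that $|Z_V-Z^*|\le\beta$ for all $V\supset V^*$ with $|V|\le2s$. Then
\begin{equation}\label{eq:mm}
\big|\mm_s[V\mapsto Z_V]-Z^*\big|\le\beta.
\end{equation}
The upper bound follows by choosing $V=V^*$ and the lower bound by choosing $V'=V^*$.

For a set $V$, let $x^V$ be the point obtained from $x$ by setting the coordinates outside $V$ to zero.

\begin{alg}\label{alg}
Given $\eps\in(0,1)$, put $\lambda=C_1\eps^{-8}$ with a sufficiently large constant $C_1=C_1(d,K,\Delta,B)$. Let $\mathcal X$ be the set of points of $\lambda^{-1}\mathbb Z^n\cap[-B,B]^n$ with at most $d$ nonzero coordinates. Compute the estimates of Lemma~\ref{lma:par} with $\eta=\lambda^{-21}/8$. Then, for $i=1,\dots,n$:
\begin{itemize}
\item Put $z=\lambda\hat\sigma_i^2e_i$ and $\lambda_i=(1-\hat\rho_i)\lambda$.
\item For $(x,\mu)\in(\mathcal X\times\{\lambda\})\cup\{(z,\lambda_i)\}$, compute
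\[
\hat T_i(x,\mu)=\mm_d\Big[V\mapsto\mm_{\mu^{1/4}}\big[U\mapsto\hat T_U\big]\Big],
\]
where $\hat T_U$ is the statistic \eqref{eq:That} at $x$ for the probe $(i,\{i\}\cup V,z,\mu)$.
\item For $x\in\mathcal X$, put
\[
g_i^*(x)=\frac1{\hat\rho_i}\Big(\hat T_i(x,\lambda)-\frac{\hat T_i(z,\lambda_i)}{1-\hat\rho_i}\Big).
\]
\item Choose a set $V_i$ of at most $d$ genes that minimises $\max_{x\in\mathcal X}|g_i^*(x)-g_i^*(x^{V_i})|$. On the box, define $\hat g_i(x)=g_i^*([x]^{V_i})$, where $[x]$ is $x$ rounded towards zero to $\lambda^{-1}\mathbb Z^n$.
\item Report the link $j\to i$ if its strength, computed from $\hat g_i$, exceeds $2\eps$.
\end{itemize}
\end{alg}

\begin{thm}\label{thm:main}
Let $\Delta>0$ and $B\ge1$, and suppose that Assumption~\ref{ass} holds. There is a constant $C=C(d,K,\Delta,B)$ with the following property. If $\eps,\delta\in(0,1)$ and
\[
m\ge\exp(C\eps^{-336})\log(2n/\delta),
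\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies:
\begin{itemize}
\item[(i)] $|\hat g_i(x)-g_i(x)|\le\eps$ for all $i$ and all $x\in[-B,B]^n$, and all the parameters $a_i,q_i,r_i$ are estimated to accuracy $\eps$;
\item[(ii)] every reported link is a true link, and every link of strength greater than $4\eps$ is reported.
\end{itemize}
The algorithm uses at most $m(2n)^{C'}$ arithmetic operations, where $C'$ depends only on $d,K,\Delta,B$ and $\eps$.
\end{thm}

\begin{proof}
The algorithm evaluates at most
\[
2n\,(Cn\lambda)^d\,(n+1)^{2d+2\lambda^{1/4}}\le(2n)^\lambda
\]
distinct statistics $\hat T_U$. Each has a probe parameter $\mu\in[c\lambda,\lambda]$, so $\eta\le\mu^{-21}/8$ as required. Hence \eqref{eq:event} and all instances of Lemma~\ref{lma:T} hold together, except with probability
\[
Cn\exp(-Me^{-C\lambda^{42}})+C\lambda(2n)^\lambda\exp(-Me^{-\lambda^{29}}).
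\]
Since $\lambda^{42}=C_1^{42}\eps^{-336}$, this is at most $\delta$ under the stated condition on $m$. We work on the complementary event.

Let $V\supset\pa(i)$. The probe with $\mu=\lambda$ is admissible at every $x\in\mathcal X$, because $\lambda|\hat\sigma_i^2-\sigma_i^2|\le C\lambda\eta\le1$. The probe with $\mu=\lambda_i$ is admissible at $z$, because
\[
|z_i-\rho_iz_i-\lambda_i\sigma_i^2|=\lambda\big|(1-\rho_i)\hat\sigma_i^2-(1-\hat\rho_i)\sigma_i^2\big|\le1.
\]
In both cases the bound on $|z|_\infty$ follows from $\hat\sigma_i^2\le K^2(1-\hat\rho_i)$. Apply Lemma~\ref{lma:T}, Theorem~\ref{thm:inv}, and \eqref{eq:mm} first with $V^*=\bar S$ and then with $V^*=\pa(i)$. This gives
\begin{align*}
\hat T_i(x,\lambda)&=\rho_ig_i(x)-g_i(z)+O(\lambda^{-1/8}),\\
\hat T_i(z,\lambda_i)&=-(1-\rho_i)g_i(z)+O(\lambda^{-1/8}).
\end{align*}
Thus $|g_i^*-g_i|\le\beta:=C\lambda^{-1/8}$ on $\mathcal X$.

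The set $\pa(i)$ has value at most $2\beta$ in the minimisation that defines $V_i$. Consequently $|g_i(x)-g_i(x^{V_i})|\le4\beta$ for all $x\in\mathcal X$. If $x$ is any grid point of the box, we apply this to $x^{\pa(i)}\in\mathcal X$ and find that the same inequality holds for $x$. Therefore $|\hat g_i-g_i|\le5\beta+C/\lambda$ on the box. This is at most $\eps$ when $C_1$ is large, which proves (i).

By (i), the strengths computed from $\hat g_i$ and from $g_i$ differ by at most $2\eps$. This proves (ii).

Each statistic is formed from a bounded number of averages of $M$ terms. The terms are convolution integrals whose dimension and required accuracy do not depend on $n$ or $m$. The remaining steps are selections of order statistics and searches over polynomially many sets and grid points. This gives the bound on the running time.
\end{proof}

The output of BINGO is the matrix of posterior link probabilities. The theorem has the following consequence for such output, when it is computed from the exact likelihood of \eqref{eq:sde}--\eqref{eq:meas}.

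\begin{cor}\label{cor}
Let $n\ge2$, and let the model be drawn from a prior that is concentrated on models satisfying Assumption~\ref{ass}. Report the links whose posterior probability exceeds $\frac12$. If $m\ge\exp(C\eps^{-336})\log(2n^3)$, then
\[
\Ex\,\#\{\text{false or missed links}\}\le1+\Ex\,\#\{\text{links of strength at most }4\eps\}.
\]
\end{cor}

\begin{proof}
This rule minimises the expected number of errors among all functions of the data. Compare it with Algorithm~\ref{alg} for $\delta=n^{-2}$. That algorithm errs only on links of strength at most $4\eps$, apart from an event of probability at most $n^{-2}$, on which it makes at most $n^2$ errors.
\end{proof}

The corollary applies, for instance, to the pseudo-input prior of \cite{BINGO} conditioned on Assumption~\ref{ass}.

\section{Examples that limit every method}\label{sec:low}

\subsection{The number of genes and the sampling interval}

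The first example hides a feedback loop that does not change the stationary law.

\begin{thm}\label{thm:low1}
Let $d\ge2$, $K\ge6$ and $n\ge10$. Suppose that a method returns the true network with probability at least $\frac12$ for every model that satisfies Assumption~\ref{ass} and whose links all have strength at least $\frac12$. Then $m\ge c_0e^{2\Delta}\log n$, where $c_0>0$ is an absolute constant.
\end{thm}

\begin{proof}
All constants in this proof are absolute. Take $a_l=1$, $q_l=2$, $r_l=0$ and $x(0)\sim\mathcal N(0,I)$. In model $j\le\lfloor n/2\rfloor$, the pair $Z=(x_{2j-1},x_{2j})$ has the regulation term $e^{-|Z|^2}(-Z_2,Z_1)$, and all other $g_l$ vanish. Assumption~\ref{ass} holds. On $[-1,1]^2$, the links between the two genes have strength at least $2/e$, but the self-links have strength only $(2e)^{-1/2}(1-e^{-1})>\frac14$. We therefore use the rescaled field
\[
g(Z)=3\,e^{-|Z|^2/4}\cdot\tfrac{11}{10}(-Z_2,Z_1)
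\]
in its place. Its self-links have strength at least $3.3\,(e^{-1/4}-e^{-1/2})>\frac12$, and the other two links are stronger. Its components and their partial derivatives up to order three are bounded by $5$.

This field is divergence-free and tangent to circles. Hence it defines an antisymmetric operator in $L^2(\gamma)$, where $\gamma$ is the standard Gaussian density in the plane. The process $Z$ is thus stationary, and the field does not contribute to the dissipation of variance or of relative entropy.

Let $p_t$ be the transition density of $Z$, and let $p_t^0$ be the one without regulation. Put
\[
\mathcal D(t)=\Ex\log\frac{p_t(Z(0),Z(t))}{p_t^0(Z(0),Z(t))},\qquad\mathcal I(t)=\Ex\log\frac{p_t(Z(0),Z(t))}{\gamma(Z(t))}.
\]
The explicit form of $p_t^0$ gives
\[
\mathcal D(t)=\mathcal I(t)+\log(1-e^{-2t})+\frac{2e^{-2t}-e^{-t}\,\Ex[Z(0)\cdot Z(t)]}{1-e^{-2t}}.
\]
The Gaussian Poincar\'e inequality gives $|\Ex[Z(0)\cdot Z(t)]|\le2e^{-t}$. Girsanov's theorem gives $\mathcal D(t)\le Ct$, and so $\mathcal I(1)\le C$. By the Gaussian logarithmic Sobolev inequality, $\mathcal I(t)\le e^{-2(t-1)}\mathcal I(1)$ for $t\ge1$. Together these yield $\mathcal D(\Delta)\le Ce^{-2\Delta}$ for every $\Delta>0$.

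The law of the data in each model therefore has relative entropy at most $Cme^{-2\Delta}$ with respect to the law for the empty network. Fano's inequality gives $Cme^{-2\Delta}+\log2\ge\frac12\log\lfloor n/2\rfloor$, and the claim follows.
\end{proof}

\subsection{The accuracy}

The second example shows that measurement noise almost completely hides the phase of a small ripple in the production rate.

\begin{thm}\label{thm:low2}
Let $K\ge2$, $n\ge10$ and $\eps\le c$. Suppose that, for every model satisfying Assumption~\ref{ass}, an estimator recovers all the $g_i$ to accuracy $\eps$ on the box with probability at least $\frac12$. Then $m\ge\exp(c\eps^{-1/3})\log n$.
\end{thm}

\begin{proof}
Put $\omega=\eps^{-1/3}$. Consider first one gene with $a=1$, $q=2$, $r=1$ and
\[
g_\theta(x)=2\eps\cos(\omega(x-\theta)).
\]
Let $p_\theta$ be its transition density over time $\Delta$, and let $p^0$ be the one for $g=0$. Let $G_\theta$ be the bounded primitive of $g_\theta$ with mean zero. By Girsanov's theorem and It\^o's formula, $p_\theta(x,x')/p^0(x,x')$ is the expectation of
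\[
\exp\Big(\tfrac12\big(G_\theta(x')-G_\theta(x)\big)-\int_0^\Delta\big(\tfrac12g_\theta'(Z)-\tfrac12Zg_\theta(Z)+\tfrac14g_\theta(Z)^2\big)\,dt\Big)
\]
over the Ornstein--Uhlenbeck bridge $Z$ from $x$ to $x'$. By Jensen's inequality, it is at least $e^{-C(1+|x|+|x'|)}$. Hence
\[
p_\theta(x,x')\ge s(x)\nu(x'),
\]
where $s(x)=ce^{-Cx^2}$ and $\nu$ is a centred Gaussian density of variance at most one. Neither depends on $\theta$ or $\eps$.

Start the gene from $\nu$ and use Nummelin's splitting \cite{Nummelin}: from state $x$, with probability $s(x)$, the sampled chain begins a new tour with a draw from $\nu$. The tours are independent and identically distributed. Write $\bar p_\theta=p_\theta-s\otimes\nu$.

By \eqref{eq:voc}, $\int p_\theta(x,x')x'^2dx'\le(1-c)x^2+C$. For $W(x)=1+\beta x^2$ with a small constant $\beta>0$, it follows that
\[
\bar p_\theta W(x)\le1-s(x)+\beta\big((1-c)x^2+C\big)\le(1-c')W(x)
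\]
with a constant $c'>0$. A tour is therefore longer than $k$ with probability at most $Ce^{-ck}$.

Let $\varphi$ be the standard normal density. The density of the measurements in a tour, on the event that its length is $k$, is
\[
\ell_\theta^k(y)=\int\nu(x_1)\prod_{j<k}\bar p_\theta(x_j,x_{j+1})\,s(x_k)\prod_{j\le k}\varphi(y_j-x_j)\,dx.
\]
It has period $2\pi/\omega$ in $\theta$. Substitute $x_j+\theta$ for each $x_j$. The kernel $p_\theta$ becomes the transition kernel of the drift $-x-\theta+g_0(x)$. By Girsanov's theorem, this is the kernel for $\theta=0$ with the paths weighted by
\[
\exp\big(-\tfrac12\theta w(\Delta)-\tfrac14\theta^2\Delta\big).
\]
It thus extends to an entire function of $\theta$, with total variation at most $\exp(\Delta(\operatorname{Im}\theta)^2/4)$. The other factors are translates of Gaussian functions, and so they are entire as well. On the strip $|\operatorname{Im}\theta|\le1$, the translates of $\nu$ and $\varphi$ are bounded in $L^1$, and those of $s$ are bounded in $L^\infty$.

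Consequently $\theta\mapsto\ell^k_\theta\in L^1(\R^k)$ is entire, periodic, and bounded by $C^k$ on the strip. Shifting the contour bounds its $j$-th Fourier coefficient by $C^ke^{-\omega|j|}$. Hence
\[
\|\ell^k_0-\ell^k_{\pi/\omega}\|_{L^1}\le C^{k+1}e^{-\omega}.
\]
Use this for $k\le c\omega$, and use the tail bound for longer tours. The laws of one measured tour for $\theta=0$ and for $\theta=\pi/\omega$ are then within total variation distance $\tau\le Ce^{-c\omega}$. For small $\eps$ we have $\tau\le\frac12$. The $m+1$ measurements lie in the first $m+1$ tours, so the two data sets can be coupled to agree with probability at least $(1-\tau)^{m+1}$.

Now take $n$ independent genes of this kind, with phases chosen independently and uniformly from $\{0,\pi/\omega\}$. Assumption~\ref{ass} holds. Since $g_0(0)-g_{\pi/\omega}(0)=4\eps$, an estimator of accuracy $\eps$ determines all the phases. By independence, no rule does this with probability greater than
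\[
\big(1-\tfrac12(1-\tau)^{m+1}\big)^n\le\exp\big(-\tfrac n2e^{-2\tau(m+1)}\big).
\]
If this is at least $\frac12$, then $m+1\ge\log(n/2)/(2\tau)$, which proves the claim.
\end{proof}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass}, slow sampling and measurement noise multiply the number of samples needed for network inference by a factor that does not depend on the number of genes. There is no critical sampling frequency below which the network is lost. For estimating the production rates to a small accuracy $\eps$, Theorems~\ref{thm:main} and~\ref{thm:low2} show that the required number of samples is $\exp(\eps^{-\Theta(1)})\log n$. This supports the premise of \cite{BINGO} that a continuous-time model can separate direct from indirect regulation in sparsely sampled data. The saturation of the production rates is essential for this, as Remark~\ref{rmk:alias} shows.

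The result has clear limits. It requires all genes to be measured. The estimator uses rare excursions, so it relies on the decay being linear and the noise being Gaussian far from the typical expression levels. Its running time is polynomial with a large exponent. Corollary~\ref{cor} concerns the exact posterior of a truncated prior, on average over that prior. It says nothing about the Euler discretisation or about the mixing of the sampler in BINGO.

Three questions remain open. The lower bound in Theorem~\ref{thm:low2} concerns the production rates, and merely detecting a link of strength $\eps$ might be much cheaper. We do not know whether the exponent of the running time can be made independent of $\Delta$ and $\eps$. Finally, the proofs use additive noise throughout, and the state-dependent noise of chemical kinetics would need a new argument.

\end{document}
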